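# One-Step Smoothing Newton Method for Minimax Problems: Explicit Linear Rates under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's smoothing method minimizes the maximum of $m$ smooth functions by taking one Newton step for each reduction $\mu\to\beta\mu$ of the smoothing parameter. Its convergence theorem assumes an upper bound on the smoothed Hessians that rules out kinks. We remove this bound by changing the step size rule. Suppose that the objective is coercive, the Newton matrices are uniformly positive definite, and the initial level set has only one stationary point, at which quadratic growth holds. Then, for a small enough tolerance and all $\beta$ close to one, the method converges linearly. Convexity, linear independence and strict complementarity are not needed. The admissible $\beta$ is explicit for convex problems, and also for starts near the solution, where the problem enters only through $m$ and curvature constants. A feedback variant finds stationary points without any growth condition. We also show that the original method can fail on strongly convex problems.

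**Keywords:** minimax, smoothing method, global convergence, linear convergence, quadratic growth

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)=\max_{i=1,\dots,m}f_i(x),\tag{1}$$

where $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ are of class $C^2$. Xu [14] replaces $f$ by the exponential penalty function of Kort and Bertsekas [9],

$$f(x,\mu)=\mu\ln\sum_{i=1}^m\exp(f_i(x)/\mu).\tag{2}$$

The method takes one Newton step on $f(\cdot,\mu_k)$ with an Armijo search, and then sets $\mu_{k+1}=\beta\mu_k$. Theorem 3.1 of [14] states that all limit points are stationary if $f$ is coercive and, for some $c_1,c_2>0$,

$$c_1I\preceq\nabla_x^2f(x,\mu)\preceq c_2I\quad\text{whenever } f(x)\le f(x^0,\mu_0),\ 0<\mu\le\mu_0.\tag{B}$$

The rate of convergence is left open.

The upper bound in (B) makes the gradients $\nabla_xf(\cdot,\mu)$ locally equi-Lipschitz. By the Arzelà–Ascoli theorem, $f$ is then continuously differentiable in the interior of the level set, so the theorem does not cover kinks. Theorem 3.2 of [14] asserts that strong convexity of the $f_i$ can replace (B). Example 1 below shows that this is false.

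Later work obtains global convergence by adjusting $\mu$ through feedback, as in Polak, Royset and Womersley [13]; see Zhao [15] for a recent continuation scheme. The rates proved for (2) by Nesterov [10] and by Pee and Royset [12] are sublinear. Even for affine $f_i$, the Newton bounds based on quasi-self-concordance grow as a power of $1/\mu$ [7].

Faster smoothing methods are known under extra structure. Cominetti and Dussault [6] obtain local superlinear convergence for the exponential penalty at nondegenerate solutions. Gilpin, Peña and Sandholm [8] obtain a linear rate for matrix games, governed by a condition measure of the matrix. Linear rates are also known for methods that solve a quadratic program at each step. In particular, Anitescu [2] needs only quadratic growth; see also Abbasov [1].

We keep Xu's Newton equation and prescribed geometric schedule, and change the step size rule. For coercive $f$ and uniformly positive definite Newton matrices, as in assumption (C) below, we prove the following.

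- If the initial level set has a single stationary point, and quadratic growth holds there, then $f(x^k)-\min f=O(\beta^k)$ for a small enough tolerance and all $\beta$ near one (Theorem 3.1).
- For starts near that point, the admissible $\beta$ does not depend on the multipliers or on the conditioning of the active gradients. With $L$-Lipschitz gradients and growth modulus $\alpha$, a suitable choice of matrices allows $1/(1-\beta)=O(m(1+\ln m+L/\alpha))$.
- For convex $f_i$ with quadratic growth at a unique minimizer, an explicit rate holds from any starting point and from the first iteration (Theorem 3.2).
- A feedback variant works for every $\beta$. Without any growth condition, it reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ linear systems (Theorem 3.3).

The main tool is Lemma 2.1. It shows that a Newton step whose decrement is not small lowers a corrected merit function by a fixed multiple of $\mu$, however small $\mu$ is. This is the property that self-concordance provides for barrier methods [11], and to our knowledge it is new for (2). Our initial step is modelled on the simplex ratio test. The idea of paying for blocked steps with a bounded potential is related to the width reduction of Christiano et al. [5].

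Section 2 contains the estimates on the smoothing function, and Section 3 the algorithm and its analysis. Two examples follow in Section 4, and some remarks in Section 5.

## 2. The smoothing function

A point $x$ is *stationary* if $0$ is a convex combination of the gradients $\nabla f_i(x)$ with $f_i(x)=f(x)$. *Quadratic growth* at $x^*$ means that, for some $\alpha>0$ and all $x$ near $x^*$,

$$f(x)\ge f^*+\tfrac\alpha2\|x-x^*\|^2,\qquad f^*=f(x^*).\tag{3}$$

Put $\ell=2+\ln m$. For a given pair $(x,\mu)$ write

$$K_i=\frac{f(x,\mu)-f_i(x)}{\mu}\ge0,\qquad \lambda_i=e^{-K_i},\qquad g=\nabla_xf(x,\mu)=\sum_i\lambda_i\nabla f_i(x).$$

The weights $\lambda_i$ sum to one. Let $\|u\|_\lambda^2=\sum_i\lambda_iu_i^2$. For a tolerance $\eta\in(0,1]$, our merit function is

$$\psi(x,\mu)=f(x,\mu)+\frac{\eta\mu}{2}\Big(1-\frac1{\sqrt m}\sum_i\sqrt{\lambda_i}\Big).\tag{4}$$

The bracket is the squared Hellinger distance from $\lambda$ to the uniform weights, and lies in $[0,1]$.

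**Proposition 2.1.**

(i) *$f(x)\le f(x,\mu)\le f(x)+\mu\ln m$ and $f(x,\mu)\le\psi(x,\mu)\le f(x,\mu)+\mu/2$.*

(ii) *$\|K\|_\lambda\le\ell$.*

(iii) *If $0<\mu'<\mu$, then $f(x,\mu')\le f(x,\mu)$ and $\psi(x,\mu')\le\psi(x,\mu)+\ell(\mu-\mu')/4$.*

**Proof:** Part (i) is immediate. The weights with $K_i>\ln m+s$ sum to at most $e^{-s}$. Hence $\|(K-\ln m)^+\|_\lambda^2\le\int_0^\infty2se^{-s}ds=2$, which gives (ii).

Let $\bar K=\sum_i\lambda_iK_i\ge0$. Differentiation gives $\partial_\mu f(x,\mu)=\bar K$ and $\partial_\mu\sqrt{\lambda_i}=\sqrt{\lambda_i}(K_i-\bar K)/(2\mu)$. Therefore
$$\partial_\mu\psi\ge-\frac{\eta}{4\sqrt m}\sum_i\sqrt{\lambda_i}K_i\ge-\ell/4,$$
and (iii) follows. □

For a symmetric matrix $B$, let

$$H=B+\frac1\mu\sum_i\lambda_i(\nabla f_i(x)-g)(\nabla f_i(x)-g)^T.\tag{5}$$

The choice $B=\sum_i\lambda_i\nabla^2f_i(x)$ gives $H=\nabla_x^2f(x,\mu)$, as in [14]. We allow any $B$ such that

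$$\|B\|\le b,\qquad H\succeq cI,\tag{6}$$

where $b,c>0$ are fixed. A positive multiple of $I$ is always a possible choice. Note that $\|H\|$ may grow like $1/\mu$. Set $\chi=1$ if only matrices $B\succeq0$ are used, and $\chi=1+b/c$ otherwise.

From now on (6) holds, and $x$ lies in a compact level set $\Omega$ of $f$. Let $M$ bound all $\|\nabla f_i\|$ on $\Omega$. Let $L$ be a Lipschitz constant of all $\nabla f_i$ on the points within distance $M/c$ of the convex hull of $\Omega$. Define

$$d=-H^{-1}g,\qquad \delta^2=d^THd=-g^Td,\qquad v_i=(\nabla f_i(x)-g)^Td,\qquad \nu=\|v\|_\lambda .$$

Then $\|d\|\le M/c$, and

$$\sum_i\lambda_iv_i=0,\qquad c\|d\|^2\le\delta^2,\qquad \nu^2=\mu(\delta^2-d^TBd)\le\chi\mu\delta^2.\tag{7}$$

We call $(x,\mu)$ *centered*, for the given $B$ and $\eta$, if

$$\delta^2\le\eta(\eta\mu+\nu).\tag{8}$$

At a pair that is not centered, the line search starts from

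$$\tau=\min\Big\{1,\ \min_{i:\,v_i>0}\frac{2\mu}{v_i}\ln\Big(1+\frac h{\sqrt{\lambda_i}}\Big)\Big\},\qquad h=\frac{\eta}{10\sqrt m}.\tag{9}$$

Given $\sigma\in(0,\frac12]$ and $\rho\in(0,1)$, it returns the largest $t\in\{\tau,\rho\tau,\rho^2\tau,\dots\}$ with

$$\psi(x+td,\mu)\le\psi(x,\mu)-\sigma t\delta^2.\tag{10}$$

Put

$$q=\chi+L/c,\qquad N=\max\{40m,\ 5q/(2\sigma\rho)\}.$$

The step $\tau$ can be arbitrarily short. A short step, however, raises some $\sqrt{\lambda_i}$, and (4) rewards this.

**Lemma 2.1.** *If $(x,\mu)$ is not centered, then the line search returns $t=\tau$ or $t>2\rho/(5q)$, and*

$$\psi(x+td,\mu)\le\psi(x,\mu)-\eta^2\mu/N.\tag{11}$$

**Proof:** For $u\in\mathbb R^m$ let

$$\Phi(u)=\frac{\sum_ie^{u_i/2}}{(\sum_ie^{u_i})^{1/2}}\le\sqrt m,\qquad \Psi(u)=\ln\sum_ie^{u_i}+\frac\eta2\Big(1-\frac{\Phi(u)}{\sqrt m}\Big).$$

Adding a constant to all $u_i$ adds that constant to $\Psi$. The derivative of $\Psi$ along $a$ is
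$$\bar a-\frac{\eta}{4\sqrt m}\sum_i\sqrt{\pi_i}(a_i-\bar a),$$
where $\pi_i=e^{u_i}/\sum_je^{u_j}$ and $\bar a=\sum_i\pi_ia_i$. By the Cauchy–Schwarz inequality, $\Psi$ is $\frac54$-Lipschitz in the maximum norm.

Take $u_i=f_i(x)/\mu$, so that $\psi(x,\mu)=\mu\Psi(u)$. For $0<t\le\tau$ put

$$\xi_i=tv_i/\mu,\qquad z_i=\sqrt{\lambda_i}(e^{\xi_i/2}-1),\qquad Z=\sum_iz_i^+,\qquad S=\sum_i\lambda_ie^{\xi_i}.$$

By (9), all $z_i\le h$. The quantity $e^s-1-s$ is at most $s^2/2$ for $s\le0$. It is at most $2(e^{s/2}-1)^2$ for $s\ge0$, because $\ln(1+a)\ge a-a^2/2$ for $a\ge0$. Since $\sum_i\lambda_i\xi_i=0$, we obtain

$$0\le S-1\le\frac{t^2\nu^2}{2\mu^2}+2hZ.$$

Next, $\sqrt S\,\Phi(u+\xi)=\Phi(u)+\sum_iz_i$ and $z_i\ge z_i^+-\sqrt{\lambda_i}|\xi_i|/2$. Hence

$$\Phi(u)-\Phi(u+\xi)=(\sqrt S-1)\Phi(u+\xi)-\sum_iz_i\le\frac{\sqrt m}2(S-1)-Z+\frac{\sqrt m\,t\nu}{2\mu}.$$

Using $\ln S\le S-1$ and $\eta/(2\sqrt m)=5h$, we get

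$$\Psi(u+\xi)-\Psi(u)\le\frac54(S-1)-5hZ+\frac{\eta t\nu}{4\mu}\le\frac{5t^2\nu^2}{8\mu^2}-\frac52hZ+\frac{\eta t\nu}{4\mu}.$$

The value $f_i(x+td)$ differs from $\mu(u_i+\xi_i)-t\delta^2$ by at most $Lt^2\delta^2/(2c)$. Also $\eta\nu<\delta^2$, since (8) fails. With (7) and the Lipschitz bound on $\Psi$, this yields

$$\psi(x+td,\mu)-\psi(x,\mu)\le-\Big(\frac34-\frac58qt\Big)t\delta^2-\frac52\mu hZ.\tag{12}$$

Thus (10) holds whenever $t\le\min\{\tau,2/(5q)\}$.

If $\tau\le2/(5q)$, then $t=\tau<1$ is accepted and some $z_i$ equals $h$. By (12) the decrease is at least $\frac52\mu h^2=\eta^2\mu/(40m)$. Otherwise the accepted step exceeds $2\rho/(5q)$, and (11) follows from (10) and $\delta^2>\eta^2\mu$. □

It remains to study centered pairs. Let $y_i=\lambda_i(1+v_i/\mu)$ be the multipliers predicted by the Newton step, and let $y_i^-=\max\{-y_i,0\}$.

**Lemma 2.2.** (a) *We have $\sum_iy_i=1$, $\sum_iy_i\nabla f_i(x)=-Bd$, and*

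$$\sum_iy_i^-\le\frac{\nu^2}{4\mu^2},\qquad \sum_i|y_i|K_i\le\ell\sqrt{1+\nu^2/\mu^2}.$$

(b) *A centered pair satisfies $\delta^2\le3\chi\eta^2\mu$.*

(c) *If $x\to\bar x$, $\mu\to0$ and $\eta\to0$ along a sequence of centered pairs, then $\bar x$ is stationary.*

**Proof:** (a) The identities follow from (5) and (7). The inequalities follow from $-(1+s)\le s^2/4$, and from the Cauchy–Schwarz inequality with Proposition 2.1(ii).

(b) By (7), $\eta\nu\le\delta^2/2+\chi\eta^2\mu/2$. Insert this in (8).

(c) We have $\|g\|^2\le\|H\|\delta^2\le3\chi\eta^2(b\mu+M^2)\to0$. Moreover $\lambda_i\to0$ if $f_i(\bar x)<f(\bar x)$. Any limit point of $\lambda$ gives the required convex combination. □

The next two lemmas bound the gap $\Delta=f(x,\mu)-f^*$. In both proofs we write $w=x-x^*$ and use

$$\|w\|^2\le2\Delta/\alpha,\qquad f_i(x)-f^*=\Delta-\mu K_i.\tag{13}$$

**Lemma 2.3.** *Let (3) hold near $x^*$. There is $\varepsilon_0>0$, independent of $\eta$ and of the choice of $B$ in (6), such that every centered pair with $\|x-x^*\|\le\varepsilon_0$ and $\mu\le\varepsilon_0$ satisfies*

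$$\Delta\le\Gamma_0\mu,\qquad \Gamma_0=6\chi(\ell+2b/\alpha).$$

**Proof:** We may assume $\Delta\ge\mu$. Note that $\Delta\to0$ as $\varepsilon_0\to0$. All order symbols below are uniform over the pairs considered.

Let $J=\{i:\mu K_i\le\Delta^{3/4}\}$. For small $\varepsilon_0$ and $i\in J$, (13) shows that $f_i(x^*)=f^*$. Taylor's formula then gives $\nabla f_i(x^*)^Tw=O(\Delta^{3/4})$.

Let $w'$ be the orthogonal projection of $w$ onto the span of $\{\nabla f_i(x^*):i\in J\}$. There are finitely many possible sets $J$, so $\|w'\|=O(\Delta^{3/4})$. For $i\in J$,

$$\begin{aligned}\nabla f_i(x)^Tw&=\nabla f_i(x^*)^Tw+w^T\nabla^2f_i(x^*)w+o(\Delta),\\ \nabla f_i(x)^Tw'&=\nabla f_i(x^*)^Tw+O(\Delta^{5/4}).\end{aligned}$$

The average of the right sides is $f_i(x)-f^*+o(\Delta)$. Put $p=(w+w')/2$, and define $r_i$ for all $i$ by

$$\nabla f_i(x)^Tp=\Delta-\mu K_i+r_i.$$

Then $r_i=o(\Delta)$ for $i\in J$. For $i\notin J$, $r_i$ is bounded and $\lambda_i\le\exp(-\Delta^{-1/4})$. Thus $\|r\|_\lambda=o(\Delta)$. Since $\|p\|\le\|w\|$,

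$$g^Tp\ge\Delta-\ell\mu-o(\Delta),\qquad p^THp\le\frac{2b\Delta}\alpha+\frac{(\ell\mu+o(\Delta))^2}{\mu}.$$

Now $g^Tp\le\delta(p^THp)^{1/2}$ and $\delta^2\le3\chi\mu$, so

$$\Delta\le(1+\sqrt{3\chi})\ell\mu+\sqrt{6\chi b\mu\Delta/\alpha}+o(\Delta).$$

The middle term is at most $\Delta/4+6\chi b\mu/\alpha$. The last term is at most $\Delta/4$ for small $\varepsilon_0$. The result follows. □

For convex problems there is a global bound. Let $s_i=f^*-f_i(x^*)$, and let $\zeta$ be the smallest positive $s_i$, with $\zeta=\infty$ if there is none. Put

$$\kappa=1+\frac{b+L+4M^2/\zeta}{\alpha}.\tag{14}$$

**Lemma 2.4.** *Let the $f_i$ be convex, let $B\succeq0$, and let (3) hold on $\Omega$, with $x^*\in\Omega$. If $\eta^2\le1/(3\kappa)$, then every centered pair satisfies $\Delta\le5\ell\mu$.*

**Proof:** By convexity and (13),

$$\nabla f_i(x)^Tw=\Delta-\mu K_i+s_i+D_i,\qquad 0\le D_i\le\tfrac L2\|w\|^2\le L\Delta/\alpha.$$

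Also $s_i-\mu K_i\le f_i(x)-f_i(x^*)\le M\|w\|$. If $M\|w\|\le\zeta/2$, this gives $s_i\le2\mu K_i$ for all $i$. Otherwise $M\|w\|\le2M^2\|w\|^2/\zeta$. In both cases $(s_i-2\mu K_i)^+\le4M^2\Delta/(\alpha\zeta)$.

Put $r_i=\min\{s_i,2\mu K_i\}-\mu K_i$ and $r_i'=D_i+(s_i-2\mu K_i)^+$. Then

$$\nabla f_i(x)^Tw=\Delta+r_i+r_i',\qquad |r_i|\le\mu K_i,\qquad 0\le r_i'\le\kappa\Delta.$$

Lemma 2.2(b) and (7) give $\delta^2\le\mu/\kappa$ and $\nu^2\le\mu^2/\kappa$. Multiply the last identity by $y_i$ and sum. By Lemma 2.2(a),

$$-w^TBd\ge\Delta-\sqrt2\,\ell\mu-\Delta/4.$$

Since $0\preceq B\preceq H$, the left side is at most $\sqrt b\,\|w\|\delta\le\sqrt{2\Delta\mu}\le\Delta/4+2\mu$. Hence $\Delta\le(2\sqrt2\,\ell+4)\mu\le5\ell\mu$. □

## 3. The algorithm and its convergence

**The Algorithm**

**Step 0** (Initialization). Select $x^0$, $\mu_0>0$, $\beta,\rho\in(0,1)$, $\sigma\in(0,\frac12]$ and $\eta\in(0,1]$. Put $k=0$.

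**Step 1** (Direction). Select $B_k$, form $H_k$ by (5) at $(x^k,\mu_k)$, and solve $H_kd^k=-\nabla_xf(x^k,\mu_k)$.

**Step 2** (Step size). If (8) holds, put $x^{k+1}=x^k$. Otherwise obtain $t_k$ from (9) and (10), and put $x^{k+1}=x^k+t_kd^k$.

**Step 3** (Reduction). Put $\mu_{k+1}=\beta\mu_k$, increase $k$ by one, and go to Step 1.

Let $\Omega=\{x:f(x)\le f(x^0)+2\ell\mu_0\}$. Two assumptions are used.

**Assumption (A):** $f$ is coercive.

**Assumption (C):** Condition (6) holds at every iterate in $\Omega$, with $b$ and $c$ independent of $\eta$ and $\beta$.

Assumption (C) concerns the choice of $B_k$, and can be met for every problem. Exact Hessians meet it if the lower inequality of (B) holds on $\Omega$.

**Proposition 3.1.** *Under (A) and (C), every line search terminates and all iterates lie in $\Omega$.*

**Proof:** If $x^k\in\Omega$, then Lemma 2.1 and Proposition 2.1(iii) give
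$$\psi(x^{k+1},\mu_{k+1})\le\psi(x^k,\mu_k)+\ell(\mu_k-\mu_{k+1})/4.$$
Since $f\le\psi$ and $\psi(x^0,\mu_0)\le f(x^0)+\ell\mu_0$, induction completes the proof. □

**Lemma 3.1.** *Assume (A) and (C), and let $f^*=\min f$. Suppose that $f(x^k,\mu_k)-f^*\le\Gamma\mu_k$ at every centered iterate, where $\Gamma\ge0$. If*

$$R\ge2(\Gamma+\ell)+\frac{f(x^0)-f^*}{\mu_0},\qquad 1-\beta\le\frac{\eta^2}{2NR},$$

*then $f(x^k)-f^*\le R\mu_0\beta^k$ for all $k$.*

**Proof:** We show by induction that $E_k=\psi(x^k,\mu_k)-f^*$ is at most $R\mu_k$. This holds for $k=0$. At a centered iterate, Proposition 2.1 gives

$$E_{k+1}\le(\Gamma+\tfrac12+\tfrac\ell4)\mu_k\le R\mu_k/2\le R\mu_{k+1}.$$

At any other iterate, Lemma 2.1 and Proposition 2.1(iii) give

$$E_{k+1}\le\big(R-\eta^2/N+(1-\beta)\ell/4\big)\mu_k\le\beta R\mu_k.\qquad\square$$

The main result follows.

**Theorem 3.1.** *Assume (A) and (C). Let $x^*$ be the only stationary point in $\Omega$, and let (3) hold near $x^*$.*

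(1) *For every sufficiently small $\eta$ there are $\beta_0<1$ and $R$ such that, for all $\beta\in[\beta_0,1)$,*

$$f(x^k)-f^*\le R\mu_0\beta^k\quad(k\ge0),\qquad \|x^k-x^*\|=O(\beta^{k/2}).\tag{15}$$

(2) *If $\mu_0$ is sufficiently small and $f(x^0)-f^*\le\mu_0$, then the same conclusion holds with*

$$\eta=1,\qquad R=15\chi(\ell+2b/\alpha),\qquad \beta_0=1-\frac1{2NR}.$$

**Proof:** Every global minimizer is stationary and lies in $\Omega$, so $x^*$ is the only one. By compactness, the first estimate in (15) implies $x^k\to x^*$. The second then follows from (3).

(1) By Lemma 2.2(c) and compactness, there are $\eta_0>0$ and $\bar\mu\in(0,\varepsilon_0]$ such that every centered pair with $x\in\Omega$, $\eta\le\eta_0$ and $\mu\le\bar\mu$ has $\|x-x^*\|\le\varepsilon_0$. For these pairs Lemma 2.3 gives $\Delta\le\Gamma_0\mu$. For $\bar\mu<\mu\le\mu_0$ and $x\in\Omega$, we have
$$\Delta\le(f(x^0)-f^*+3\ell\mu_0)\,\mu/\bar\mu.$$
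Hence Lemma 3.1 applies, with $\Gamma$ independent of $\beta$.

(2) Here $f\le f^*+3\ell\mu_0$ on $\Omega$. For small $\mu_0\le\varepsilon_0$, the set $\Omega$ therefore lies within distance $\varepsilon_0$ of $x^*$. Apply Lemmas 2.3 and 3.1, noting that $2(\Gamma_0+\ell)+1\le R$. □

The hypotheses hold, with exact Hessians, if $f$ is coercive and the lower inequality of (B) alone holds on an open convex set containing $\Omega$. Indeed, $f$ is then strongly convex on that set.

In part (2), the geometry of the active gradients affects how small $\mu_0$ must be, but it does not affect the rate. If the gradients are globally $L$-Lipschitz and $B_k=LI$, then $q=2$. For fixed $\sigma$ and $\rho$, this gives $1/(1-\beta_0)=O(m(\ell+L/\alpha))$.

The next theorem replaces Theorem 3.2 of [14]. It has no smallness condition on $x^0$ or $\mu_0$.

**Theorem 3.2.** *Assume (A) and (C). Let the $f_i$ be convex, let $B_k\succeq0$, and let (3) hold on $\Omega$ for a minimizer $x^*$. With $\kappa$ as in (14), take*

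$$\eta^2=\frac1{3\kappa},\qquad R=12\ell+\frac{f(x^0)-f^*}{\mu_0},\qquad 1-\frac1{6\kappa NR}\le\beta<1.$$

*Then, for all $k\ge0$,*

$$\tfrac\alpha2\|x^k-x^*\|^2\le f(x^k)-f^*\le R\mu_0\beta^k.$$

**Proof:** By Lemma 2.4, Lemma 3.1 applies with $\Gamma=5\ell$. □

For $\alpha$-strongly convex $f_i$, the theorem covers exact Hessians, with $b=L$ and $c=\alpha$. Fix $\sigma$ and $\rho$, and take $\mu_0\ge f(x^0)-f^*$ and the smallest admissible $\beta$. Accuracy $\varepsilon\le\mu_0$ is then reached within

$$O\big((m+L/\alpha)\,\kappa\,\ell\,\ln(\ell\mu_0/\varepsilon)\big)$$

Newton steps.

When the constants are unknown, or there are several stationary points, test (8) can control the reductions, in the spirit of [13]. The *feedback variant* runs in stages $j=0,1,\dots$. Stage $j$ repeats Steps 1 and 2 with $\mu=\mu_0\beta^j$ and a prescribed tolerance $\eta_j\in(0,1]$. It ends at its first centered iterate, denoted by $\bar x^j$. For this variant we take $\Omega=\{x:f(x)\le f(x^0)+\ell\mu_0/(1-\beta)\}$.

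Call $x$ *$\varepsilon$-stationary* if there are convex weights $\hat y_i$ with $\|\sum_i\hat y_i\nabla f_i(x)\|\le\varepsilon$ and $\sum_i\hat y_i(f(x)-f_i(x))\le\varepsilon$.

**Theorem 3.3.** *Assume (A) and (C), and let $\beta\in(0,1)$ be arbitrary. Then every stage of the feedback variant is finite, the iterates lie in $\Omega$, and the following hold.*

(1) *Along any subsequence with $\eta_j\to0$, every limit point of $\{\bar x^j\}$ is stationary.*

(2) *If $\eta_j^2=\beta^j$, an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-2})$ iterations.*

(3) *If (3) holds near some limit point $x^*$ of $\{x^k\}$, then $x^k\to x^*$. For large $j$, stage $j$ has at most $N(\Gamma_0+1)/(\beta\eta_j^2)$ iterations, and its iterates satisfy $f(x^k)-f^*\le(\Gamma_0+1)\mu_0\beta^{j-1}$.*

**Proof:** By Proposition 2.1, the merit value rises by at most $\mu_0\beta^j/2$ on entering stage $j$. So the iterates stay in $\Omega$, and all decreases together are at most
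$$W=f(x^0)-\min f+\ell\mu_0/(1-\beta).$$
By (11), each stage is finite. Part (1) is Lemma 2.2(c).

(2) At $\bar x^j$, Lemma 2.2(b) and (7) give $\|d\|=O(\beta^j)$ and $\nu^2/\mu^2=O(\beta^j)$. Take $\hat y=y^+/\sum_iy_i^+$. We have $\sum_iy_i^+\ge1$ and $f(x)-f_i(x)\le\mu K_i$. Hence Lemma 2.2(a) shows that $\bar x^j$ is $O(\beta^j)$-stationary. By (11), it is reached within $j+1+NW/(\mu_0\beta^{2j})$ iterations.

(3) The merit values are bounded below and their increases are summable, so they converge. Hence $f$ has the same value at all limit points, and (3) makes $x^*$ an isolated limit point. By (7) and (10), the steps taken satisfy $c\|x^{k+1}-x^k\|^2\le t_k\delta_k^2\to0$. The set of limit points is therefore connected, and $x^k\to x^*$.

For large $j$, Lemma 2.3 applies to $\bar x^{j-1}$. With $\mu=\mu_0\beta^j$, stage $j$ thus starts with $\psi-f^*\le(\Gamma_0/\beta+\frac12)\mu$. Throughout the stage $\psi\ge f\ge f^*$. Both bounds now follow from (11). □

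For example, let $\eta_j=j^{-1/4}$ when $j$ is a positive fourth power, and $\eta_j=1$ otherwise. Then $\sum_{i\le j}\eta_i^{-2}=j+o(j)$. This one choice always gives a stationary limit point, and it gives R-linear convergence whenever some limit point has quadratic growth. In particular, it gives R-linear convergence for every $\beta$ if the lower inequality of (B) holds on a neighborhood of $\Omega$.

## 4. Examples

**Example 1** (Failure of the original method). Let

$$f_1(x)=\tfrac12\|x\|^2+x_1,\qquad f_2(x)=\tfrac12\|x\|^2-x_1,\qquad x\in\mathbb R^2.$$

Both functions are strongly convex, and only the origin is stationary. Let the Armijo search of [14] have decrease constant $\sigma\in(0,1)$ and backtracking factor $\rho$, and let $0<\beta<\rho<1$. This includes the values used in the experiments of [14]. We find $x^0$ and $\mu_0$ for which that method converges to a nonstationary point. The zigzag is of the kind studied for gradient descent by Asl and Overton [3].

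The Newton direction is

$$d_1=-\frac{x_1+\tanh(x_1/\mu)}{1+\mu^{-1}\operatorname{sech}^2(x_1/\mu)},\qquad d_2=-x_2.$$

Let $t_0$ be a high power of $\rho$, and put $t_k=\rho^kt_0$ and $\mu_k=\beta^kt_0^2$. Fix a nondegenerate closed interval $A\subset(\frac12,\min\{1,\frac1{2\rho}\})$ centered at $1/(1+\rho)$. Below, $o(1)$ refers to $t_0\to0$ and is uniform in $k$ and $a\in A$.

If $x_1=(-1)^kt_ka$ with $a\in A$, then $|x_1|/\mu_k\ge(\rho/\beta)^k/(2t_0)$, and

$$\mu_k^{-1}\operatorname{sech}^2(x_1/\mu_k)\le4\beta^{-k}t_0^{-2}\exp\big(-(\rho/\beta)^k/t_0\big)=o(1).$$

So $d_1=(-1)^{k+1}(1+o(1))$. The step size $t_k$ takes $x_1$ to $(-1)^{k+1}t_{k+1}T_k(a)$, where $T_k$ is continuous and $T_k(a)=(1-a)/\rho+o(1)$.

The map $a\mapsto(1-a)/\rho$ fixes the center of $A$ and expands distances. Hence $T_k(A)\supset A$ for all $k$ when $t_0$ is small. The sets of starting values whose first $k$ images stay in $A$ are therefore nonempty, compact and nested. Choose $a_0$ in their intersection, so that $a_{k+1}=T_k(a_k)\in A$ for all $k$.

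Start from $x^0=(t_0a_0,\omega)$ with $\omega=\sqrt{\sigma/(1-\sigma)}$. With step sizes $t_k$ we have $x_2^k=\omega\prod_{j<k}(1-t_j)=\omega+o(1)$. For $r\in\{1,1/\rho\}$,

$$\begin{aligned}&\frac{f(x^k+rt_kd,\mu_k)-f(x^k,\mu_k)-\sigma rt_kg^Td}{t_k}\\&\qquad=|a_k-r|-a_k-r\omega^2+\sigma r(1+\omega^2)+o(1)=r-2a_k+o(1).\end{aligned}$$

This is negative for $r=1$ and positive for $r=1/\rho$. By convexity, all longer trial steps fail too. So the Armijo search does select $t_k$, and the iterates converge to $(0,\omega\prod_k(1-t_k))\ne0$.

**Example 2** (A degenerate problem covered by Theorem 3.1). In polar coordinates on $\mathbb R^2$, consider the quadratic forms

$$f_i=r^2\big(\cos(2\theta-2\pi i/3)-\tfrac14\big),\qquad i=1,2,3.$$

A similar construction appears in [2]. Here $f\ge r^2/4$. Since $x^T\nabla f_i(x)=2f_i(x)$, only the origin is stationary. Theorem 3.1 therefore applies with $B_k=I$.

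All three gradients vanish at the origin, and every convex combination of the Hessians has trace $-1$. Thus no multiplier satisfies the usual second-order sufficient condition. In fact $\nabla_x^2f(0,\mu)=-\frac12I$, so the solution is a strict local *maximizer* of every smoothed function.

## 5. Concluding remarks

With the merit function (4) and the initial step (9), one Newton step per geometric reduction gives linear convergence on nonsmooth and degenerate problems, under the hypotheses of Theorem 3.1 or 3.2. These theorems concern the modified step size rule and require $\beta$ close to one. Nothing is claimed about convergence of the original rule, and we have not tested the method numerically. We do not know whether the factor $m$ in Lemma 2.1 can be reduced, or whether the dependence on $\zeta$ in Theorem 3.2 can be made logarithmic.
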